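\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Limits on the Gain of Genie-Aided Lattice Decoding with Dithered Gaussian Shaping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The genie-aided lattice decoder of Xue and Kurkoski, which may try every scaling factor $\alpha\in\R$, is studied. For dithered Gaussian shaping at any SNR, and for spherical shaping as the power $P\to\infty$, its word error rate (WER) $q$ is lower bounded by a function of the WER $p$ of one-shot MMSE decoding. The bound does not depend on the dimension. Among all lattices whose first two successive minima satisfy $\lambda_1=\lambda_2$, the square lattice $\Z^2$ has the smallest $q$ for every $p$. It also has the largest gain in effective SNR at every target WER, which is about 1.73 dB at WER of $10^{-4}$. For $\lambda_2/\lambda_1\le\rho$ with $\rho$ fixed, the largest ratio $p/q$ is asymptotic to $\pi\rho\ln(1/p)$ as $p\to0$. Among $n$-dimensional eutactic lattices, $\Z^n$ maximizes the best gain available at or below any given WER. For hypercube shaping with $P\to\infty$ and $p\le1/2$, the ratio $p/q$ is at most an absolute constant times $\rho\ln(1/p)$.
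\end{abstract}

\section{Introduction}

A lattice code sends points of a lattice $\Lambda\subset\R^n$ over the additive white Gaussian noise (AWGN) channel, using a shaping rule to meet the power constraint. Erez and Zamir showed that such codes reach capacity if the receiver multiplies the channel output by the minimum mean square error (MMSE) factor $\alpha_{MMSE}$ and then finds the nearest lattice point \cite{EZ}. With Voronoi shaping, a different factor can give a better error exponent \cite{LMK}. With Gaussian shaping, MMSE scaling gives the maximum a posteriori decoder \cite{LB}, and a dither makes the scheme capacity-achieving at every signal-to-noise ratio (SNR) \cite{CDL}.

Xue and Kurkoski \cite{XK1} let the receiver retry with every $\alpha\in\R$ until a genie confirms the result. They observed gains of 0.5 dB for E8 and 0.4 dB for BW16 at a word error rate (WER) of $10^{-4}$, and they lower bounded the WER using the covering sphere. Their journal paper \cite{XK2} gives the same bound and asks about its tightness. That bound leaves room for much larger gains. If $p$ is the one-shot WER, then in the infinite-power limit and as $p\to0$ the bound is $p^{2+o(1)}$ for E8 and $p^{3+o(1)}$ for BW16, because their squared covering radii are 2 and 3 times their squared packing radii \cite{CS}. To our knowledge, the largest gain that a lattice can obtain from the genie has not been determined.

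The main result of this paper determines it for dithered Gaussian shaping, and for spherical shaping with power $P\to\infty$. Among lattices of all dimensions having two linearly independent shortest vectors, $\Z^2$ gains the most, both in WER (Theorem~\ref{th:wer}) and in dB (Theorem~\ref{th:db}). This holds exactly, at every error rate. Theorem~\ref{th:db} also gives a bound, attained by $\Z^n$, for a class containing every locally densest $n$-dimensional lattice. If the ratio of the first two successive minima is at most a fixed $\rho$, the genie divides the WER by at most $(\pi\rho+o(1))\ln(1/p)$, and this constant is attained (Theorem~\ref{th:asym}). In particular, the error exponent does not change. For hypercube shaping with $P\to\infty$, a bound of the same order is proved (Theorem~\ref{th:cube}). Unlike the bound of \cite{XK1}, these bounds concern the WER averaged over codewords. An example shows that they can fail for a fixed undithered codebook.

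The starting point is an exact formula for the WER, obtained by a Crofton-type count over the facets of the Voronoi region. Its $\Z^n$ case is equivalent, by duality, to a formula of Kabluchko and Seidel for the probability that a symmetric Gaussian polygon contains a given point \cite[Thm.~3.5]{KS}; see also \cite{KZ}. The main new step is the comparison between different lattices.

Vectors and matrices are written in bold. The standard normal density and tail function are $\varphi$ and $Q$, and $\omega(x)=1-2Q(x)$. The standard Gaussian measure on $\R^n$, or on a subspace clear from the context, is $\gamma$. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences.

\section{Preliminaries}

This section describes the facets of the Voronoi region and the transmission models. The facts on log-concave distributions used later are also stated.

\subsection{Lattices and Voronoi facets}

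Let $\Lambda$ be a lattice of dimension $n\ge2$, and let $\V$ be the closed Voronoi region of $\mathbf 0$. The length of a shortest non-zero vector is $\lambda_1$. The least radius of a ball about $\mathbf 0$ containing two linearly independent lattice vectors is $\lambda_2$.

Facet $i$ of $\V$ has the form $\V\cap(\V+\bv_i)$ with $\bv_i\in\Lambda$. It has unit normal $\bn_i=\bv_i/\|\bv_i\|$ and distance $d_i=\|\bv_i\|/2$ from $\mathbf 0$. The map $\by\mapsto\bv_i-\by$ preserves it, so it can be written as $d_i(\bn_i+F_i)$, where $F_i\subset\bn_i^\perp$ is a convex body symmetric about $\mathbf 0$. When $i$ is fixed, a prime on a vector denotes projection onto $\bn_i^\perp$.

Every $\bw\in\Lambda$ not parallel to $\bv_i$ confines the facet to a slab:
\begin{equation}\label{eq:slab}
|\ip{\bxi}{\bw'}|\le\|\bw'\|^2/2\qquad\text{for }\bxi\in d_iF_i .
\end{equation}
To see this, add a multiple of $\bv_i$ so that $\bw=\bw'+a\bv_i$ with $0\le a<1$. Then $\ip{\bv_i/2+\bxi}{\bw}\le\|\bw\|^2/2$ gives $2\ip{\bxi}{\bw'}\le\|\bw'\|^2-(a-a^2)\|\bv_i\|^2$, and the same holds for $-\bxi$. In particular, $d_iF_i$ lies in a slab of half-width $\lambda_2/2$, and $F_i$ lies in a slab of half-width $\lambda_2/\lambda_1$.

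\subsection{Encoding/decoding scheme}

The channel is $\by=\bx+\bz$ with $\bz\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $SNR=P/\sigma^2$. An attempt with factor $\alpha$ succeeds if $\alpha\by-\bx\in\V$. The one-shot decoder uses $\alpha_{MMSE}=P/(P+\sigma^2)$ and has WER $p$. The genie-aided decoder fails only if every $\alpha\in\R$ fails, and has WER $q$.

In \emph{dithered Gaussian shaping} \cite{CDL}, $\bx\sim\mathcal N(\mathbf 0,P\mathbf I)$. The coset $\bx+\Lambda$ is the dither and is known to the receiver, and the message selects the point within the coset. The error $\be=\alpha_{MMSE}\by-\bx$ is white Gaussian with variance $\sigma_e^2=P/(1+SNR)$. It is uncorrelated with $\by$, and hence independent of it. Rescale the space so that $\sigma_e=1$. Then
\begin{equation}\label{eq:model}
p=\Prob(\be\notin\V),\quad q=\Prob\big((\be+\R\bg)\cap\V=\emptyset\big),
\end{equation}
where $\be$ and $\bg$ are independent standard Gaussian vectors. We call \eqref{eq:model} the \emph{Gaussian model}.

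Next let $\bx$ be uniform on $\Lambda\cap t\mathcal S$ with no dither, where $\mathcal S$ is the unit ball or $[-1,1]^n$. Fix $\Lambda$ and $\sigma$, and let $t\to\infty$, so that $P\to\infty$. Then $\alpha_{MMSE}\by-\bx\to\bz$, and the searched line is $\bz+\R\by$. The pair $(\bz,\by/t)$ converges in law to $(\bz,\bg)$, with $\bg$ uniform on $\mathcal S$ and independent of $\bz$. Lines which touch $\V$ without entering its interior have probability zero. So the two WERs converge to \eqref{eq:model}, with $\sigma_e=\sigma$ and this $\bg$. Only the direction of $\bg$ matters, so the ball gives the Gaussian model again. The cube gives the \emph{hypercube model}.

In both models, $r=\lambda_1/(2\sigma_e)$ denotes the normalized packing radius. We keep $\sigma_e=1$ and vary $r$ by scaling $\Lambda$.

\subsection{Log-concave distributions}\label{sec:lc}

Marginals of log-concave functions are log-concave \cite{Pre}. A log-concave density on $\R$ or $\R^2$ with mean zero and identity covariance is at most $C$ everywhere, and at least $c$ on a ball of radius $c$ about $\mathbf 0$ \cite[Thm.~5.14]{LV}. A seminorm $N$ of a log-concave random vector satisfies $\E N^2\le C(\E N)^2$ \cite{Bor}, so the Paley--Zygmund inequality gives
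\begin{equation}\label{eq:pz}
\Prob(N\ge\E N/2)\ge c .
\end{equation}
We also use the fact that $e^{x^2/2}Q(x)$ is decreasing.

\section{Lower bound on error rate}

This section first expresses both WERs as sums over facets. Each facet is then compared with a side of a square, or with a facet of a cube, which gives the bounds on WER and on SNR gain. Their asymptotic forms follow. The Gaussian model is assumed except in Subsection~\ref{sec:cube}.

\subsection{Exact error rate using facets}

Let $\psi(x)=e^{-x}/\sqrt{\pi x}-\mathrm{erfc}(\sqrt x)$. Its derivative is $-e^{-x}/(2\sqrt\pi x^{3/2})$ and it tends to 0, so it is positive and decreasing. For a function $f$ on $(0,\infty)$, define the linear functionals
\begin{align*}
p[f,d]&=\int_d^\infty f(u)\,du,\\
q[f,d]&=p[f,d]-\int_0^d f(u)\,\psi\Big(\frac{d^2-u^2}{2}\Big)du .
\end{align*}
To facet $i$ we attach $f_i(u)=\varphi(u)\gamma(uF_i)$, which does not change when $\Lambda$ is scaled.

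\begin{lemma}\label{lem:facet}
We have $\sum_i\int_0^\infty f_i=1$, and
\begin{equation*}
p=\sum_i p[f_i,d_i],\qquad q=\sum_i q[f_i,d_i].
\end{equation*}
\end{lemma}

\begin{proof}
The cones over the facets partition $\R^n$ up to a null set. The section of cone $i$ at height $u$ is $u\bn_i+uF_i$, and it is outside $\V$ exactly when $u>d_i$. This gives the first two identities.

Put $U_i=\ip{\be}{\bn_i}$, $G_i=\ip{\bg}{\bn_i}$ and $T_i=(U_i-d_i)/G_i$. If $\be\notin\V$ and the line meets $\V$, then the first point of $\V$ reached from $\be$ lies almost surely in exactly one facet. It lies in facet $i$ if and only if $U_i>d_i$ and the line meets that facet. Hence
\begin{equation}\label{eq:entry}
p-q=\sum_i\Prob\big(U_i>d_i,\ \be'-T_i\bg'\in d_iF_i\big).
\end{equation}
This identity also holds in the hypercube model.

Drop the index $i$ and write $|T|=\tan\theta$. Given $U$ and $G$, the vector $\be'-T\bg'$ is white Gaussian with variance $1/\cos^2\theta$. So it lies in $dF$ with probability $\gamma(d\cos\theta\,F)$. Put $u=d\cos\theta$ and $v=d\sin\theta$. On the event $U>d$, the angle $\theta$ has density
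\begin{align*}
&\int_0^\infty\frac{2a}{\cos^2\theta}\,\varphi(a)\varphi(d+a\tan\theta)\,da\\
&\quad=2\varphi(u)\int_0^\infty b\,\varphi(b+v)\,db
=\varphi(u)\,v\,\psi(v^2/2),
\end{align*}
where $a=b\cos\theta$. Since $|du|=v\,d\theta$, the term in \eqref{eq:entry} equals $p[f,d]-q[f,d]$.
\end{proof}

The shape of a facet will be used only through the next lemma. Its case of one slab can also be deduced from the S-inequality \cite{LO}.

\begin{lemma}\label{lem:ratio}
Let $F\subset\R^m$ be a symmetric convex body contained in the slabs $|\ip{\bxi}{\bt_j}|\le\rho$, where $\|\bt_j\|=1$. Suppose that $c_j\ge0$, $\sum_jc_j\bt_j\bt_j^T\preceq\mathbf I$ and $\sum_jc_j\ge s$. Then $\gamma(uF)/\omega(\rho u)^s$ is non-decreasing in $u>0$.
\end{lemma}

\begin{proof}
Let $\bxi$ be standard Gaussian conditioned on $uF$, and let $\mathbf M=\mathbf I-\E\bxi\bxi^T$. Rescaling the integral to $F$ and differentiating gives $u\frac{d}{du}\ln\gamma(uF)=\operatorname{tr}\mathbf M$.

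For a unit vector $\bt$, the density of $\ip{\bxi}{\bt}$ is $\varphi(x)$ times an even log-concave function. That factor is non-increasing in $|x|$. If it vanishes outside $[-a,a]$, then by Chebyshev's association inequality $\E\ip{\bxi}{\bt}^2$ is at most the second moment of a standard normal conditioned on $[-a,a]$. That moment is $1-a\omega'(a)/\omega(a)$. Therefore $\mathbf M\succeq0$, and taking $a=\rho u$ for each $\bt_j$ gives
\begin{equation*}
\operatorname{tr}\mathbf M\ge\sum_jc_j\bt_j^T\mathbf M\bt_j\ge s\,u\frac{d}{du}\ln\omega(\rho u).\qedhere
\end{equation*}
\end{proof}

\subsection{Lower bound on error rate using the square lattice}

For $\rho\ge1$ put $\beta=\arctan\rho$, and define
\begin{align}
a_\rho(d)&=\frac1\beta\int_0^\beta\exp\Big(-\frac{d^2}{2\cos^2\theta}\Big)d\theta,\label{eq:a}\\
b_\rho(d)&=\frac2\beta\int_0^\beta Q\Big(\frac{d\cos\theta}{\cos\beta}\Big)d\theta.\label{eq:b}
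\end{align}
Both decrease strictly from 1 to 0 on $d\ge0$. So $B_\rho(a_\rho(d))=b_\rho(d)$ and $B_\rho(0)=0$ define an increasing bijection $B_\rho$ of $[0,1]$.

\begin{theorem}\label{th:wer}
In the Gaussian model, every lattice of dimension $n\ge2$ with $\lambda_2/\lambda_1\le\rho$ satisfies
\begin{equation}\label{eq:main}
q\ge B_\rho(p)
\end{equation}
at every noise level. For $\Lambda=\Z^2$ and $\rho=1$, equality holds at every noise level.
\end{theorem}

\begin{proof}
\emph{Step 1: a reference facet.} Condition a planar standard Gaussian on the wedge $|x_2|\le\rho x_1$. Its first coordinate has density $h_\rho(u)=(\pi/\beta)\varphi(u)\omega(\rho u)$, and polar coordinates give $p[h_\rho,d]=a_\rho(d)$. We claim that $q[h_\rho,d]=b_\rho(d)$.

Use the variable $w=d^2/2$. Then $1-q[h_\rho,d]$ is the convolution of $1+\psi$ with
\begin{equation*}
-\frac{d}{dw}a_\rho(\sqrt{2w})=\frac1\beta\int_0^\rho e^{-w(1+t^2)}dt .
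\end{equation*}
The Laplace transform of $1+\psi$ is $\sqrt{1+s}/s$. So the transform of the convolution is
\begin{equation}\label{eq:lap}
\frac{\sqrt{1+s}}{\beta s}\int_0^\rho\frac{dt}{1+s+t^2}=\frac{1}{\beta s}\arctan\frac{\rho}{\sqrt{1+s}} .
\end{equation}
The transform of $\omega(y\sqrt{2w})$ is $y/(s\sqrt{s+y^2})$. In \eqref{eq:b} put $y=\cos\theta/\cos\beta$ and $t=\sin\theta/\cos\beta$, so that $dt=y\,d\theta$ and $y^2=1+\rho^2-t^2$. The transform of $1-b_\rho$ is then $(\beta s)^{-1}\int_0^\rho(s+1+\rho^2-t^2)^{-1/2}dt$, which equals \eqref{eq:lap}. Both functions are continuous, so the claim follows.

For $\Z^2$ we have $d_i=r$ and $\sum_if_i=h_1$. Lemma~\ref{lem:facet} now gives the equality statement.

\emph{Step 2: convexity.} The same substitution gives
\begin{equation}\label{eq:bprime}
-b_\rho'(d)=\frac2\beta\varphi(d)\int_0^\rho e^{-d^2(\rho^2-t^2)/2}dt .
\end{equation}
Dividing by $-a_\rho'=h_\rho$, we get
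\begin{equation}\label{eq:slope}
B_\rho'(a_\rho(d))=\frac{2}{\pi\,\omega(\rho d)}\int_0^\rho e^{-d^2(\rho^2-t^2)/2}dt .
\end{equation}
Both the right side and $a_\rho(d)$ decrease in $d$. Hence $B_\rho$ is convex.

\emph{Step 3: truncation.} For $\tau\ge0$ let $h^\tau=h_\rho 1_{(\tau,\infty)}/a_\rho(\tau)$, which is a probability density. We claim that
\begin{equation}\label{eq:trunc}
q[h^\tau,d]\ge B_\rho(p[h^\tau,d])\quad\text{for all }d>0 .
\end{equation}
If $d\le\tau$, both sides are 1. Let $d>\tau$.

Define $S(x)$ by $a_\rho(\sqrt{2S(x)})=e^{-x}$. By \eqref{eq:a}, $a_\rho(\sqrt{2w})$ is a mixture of exponentials in $w$, so it is log-convex. Thus $S$ is the inverse of an increasing concave function, and $S$ is convex. Write $a_\rho(\tau)=e^{-A}$ and $p[h^\tau,d]=e^{-L}$. The substitution $u^2/2=S(A+x)$ turns $h^\tau(u)\,du$ into $e^{-x}dx$, so
\begin{equation*}
q[h^\tau,d]=e^{-L}-\int_0^Le^{-x}\psi\big(S(A+L)-S(A+x)\big)dx .
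\end{equation*}
Fix $L$. The argument of $\psi$ is non-decreasing in $A$, because $S$ is convex. Since $\psi$ is decreasing, the right side is smallest at $A=0$. By Step 1, its value there is $B_\rho(e^{-L})$. This proves \eqref{eq:trunc}.

\emph{Step 4: summing over facets.} By \eqref{eq:slab} and Lemma~\ref{lem:ratio} with one slab, $f_i/h_\rho$ is non-decreasing. Hence $f_i=\int h^\tau d\mu_i(\tau)$ for a positive measure $\mu_i$ on $[0,\infty)$. By Lemma~\ref{lem:facet}, the masses of the $\mu_i$ add up to 1. Then \eqref{eq:trunc} and Jensen's inequality give
\begin{align*}
q&=\sum_i\int q[h^\tau,d_i]\,d\mu_i(\tau)\\
&\ge B_\rho\Big(\sum_i\int p[h^\tau,d_i]\,d\mu_i(\tau)\Big)=B_\rho(p).\qedhere
\end{align*}
\end{proof}

The covering radius is not needed in \eqref{eq:main}. Since $B_\rho$ is increasing, $p$ may be replaced by any lower bound on the one-shot WER, such as the sphere bound of \cite{TVZ}.

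\subsection{Upper bound on SNR gain using cubic lattices}

Write the two WERs as functions $p_\Lambda(r)$ and $q_\Lambda(r)$. The first is the tail function of a norm of $\be$. Given $\bg$, the second is the tail function of a norm of the projection of $\be$ onto $\bg^\perp$. So both decrease continuously and strictly from 1 to 0. For $0<\varepsilon<1$, the gain in dB at WER $\varepsilon$, and the best gain at or below $\varepsilon$, are
\begin{equation*}
\Delta_\Lambda(\varepsilon)=20\log_{10}\frac{p_\Lambda^{-1}(\varepsilon)}{q_\Lambda^{-1}(\varepsilon)},\qquad
\bar\Delta_\Lambda(\varepsilon)=\sup_{\varepsilon'\le\varepsilon}\Delta_\Lambda(\varepsilon').
\end{equation*}
For fixed $P$ these are gains in the effective SNR, $P/\sigma_e^2=1+SNR$. Theorem~\ref{th:wer} alone does not bound them sharply, since the WER curves of different lattices have different slopes.

Let $\mathcal L_2$ be the class of lattices with $\lambda_1=\lambda_2$. For $k\ge3$, let $\mathcal L_k$ be the class of lattices having shortest vectors $\bw_j$ and weights $c_j\ge0$ such that
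\begin{equation}\label{eq:eut}
\boldsymbol\Pi=\sum_jc_j\,\bw_j\bw_j^T/\lambda_1^2
\end{equation}
is an orthogonal projection of rank $k$. Any lattice with $k$ orthogonal shortest vectors, such as $\Z^k$, is in $\mathcal L_k$. Every $n$-dimensional eutactic lattice is in $\mathcal L_n$. By Voronoi's theorem \cite{Mar}, this includes all locally densest lattices, such as E8, BW16 and the Leech lattice.

\begin{theorem}\label{th:db}
In the Gaussian model, let $k\ge2$, $\Lambda\in\mathcal L_k$ and $0<\varepsilon<1$. Then
\begin{equation}\label{eq:dbk}
\bar\Delta_\Lambda(\varepsilon)\le\bar\Delta_{\Z^k}(\varepsilon).
\end{equation}
Moreover $\bar\Delta_{\Z^2}=\Delta_{\Z^2}$. Hence every lattice with $\lambda_1=\lambda_2$ satisfies $\Delta_\Lambda(\varepsilon)\le\Delta_{\Z^2}(\varepsilon)$.
\end{theorem}

\begin{proof}
Let $p_k$ and $q_k$ be the WERs of $\Z^k$, and let $f=2k\varphi\omega^{k-1}$. By Lemma~\ref{lem:facet}, $p_k(d)=p[f,d]=1-\omega(d)^k$ and $q_k(d)=q[f,d]$.

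\emph{Step 1: $p_\Lambda\ge p_k$.} For $k\ge3$, apply Lemma~\ref{lem:ratio} to $\V/r$ with $\bt_j=\bw_j/\lambda_1$, $\rho=1$ and $s=k$. The ratio in the lemma tends to 1 as $u\to\infty$, so $\gamma(\V)\le\omega(r)^k$. This inequality is known \cite{SS}.

For $k=2$, let $\V_2$ be the Voronoi region of the planar lattice generated by two independent shortest vectors. The projection of $\V$ onto that plane lies in $\V_2$. The region $\V_2$ is a rectangle or hexagon inscribed in a circle about $\mathbf 0$, with at least four sides at distance $r$. Consider a concentric circle of radius $t>r$. Either it misses the interior of $\V_2$, or those four sides cut disjoint arcs from it, each of angle $2\arccos(r/t)$. So the fraction of it outside $\V_2$ is at least $\min\{1,\frac4\pi\arccos(r/t)\}$. This is the fraction outside $[-r,r]^2$, and integrating over $t$ gives $p_\Lambda\ge p_2$.

\emph{Step 2: $f_i/f$ is non-decreasing.} For $k=2$ this was shown in the proof of Theorem~\ref{th:wer}. For $k\ge3$, omit those $j$ with $\bw_j'=\mathbf 0$, and put $\bt_j=\bw_j'/\|\bw_j'\|$ and $\tilde c_j=c_j\|\bw_j'\|^2/\lambda_1^2$. Then $\sum_j\tilde c_j\bt_j\bt_j^T$ is the compression of \eqref{eq:eut} to $\bn_i^\perp$. It is at most $\mathbf I$, and its trace is $k-\|\boldsymbol\Pi\bn_i\|^2\ge k-1$. By \eqref{eq:slab}, $|\ip{\bxi}{\bt_j}|\le1$ on $F_i$. So Lemma~\ref{lem:ratio} applies with $s=k-1$. It follows that $f_i$ is a positive mixture of the functions $f^\tau=f1_{(\tau,\infty)}$, $\tau\ge0$.

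\emph{Step 3: comparison.} Put $\kappa=10^{\bar\Delta_{\Z^k}(\varepsilon)/20}\ge1$, which we may assume finite. Scale $\Lambda$ so that $p_\Lambda(r)=\varepsilon'\le\varepsilon$. For each $d\ge r$, Step 1 gives $p_k(d)\le\varepsilon$. The definition of $\kappa$ then gives $q_k(d/\kappa)\ge p_k(d)$. Therefore
\begin{align*}
q[f^\tau,d/\kappa]&=p_k(\tau)\ge p[f^\tau,d]&&\text{if }\tau\ge d/\kappa,\\
q[f^\tau,d/\kappa]&\ge q_k(d/\kappa)\ge p[f^\tau,d]&&\text{if }\tau<d/\kappa .
\end{align*}
Take $d=d_i$, integrate over $\tau$ and sum over $i$. We obtain $q_\Lambda(r/\kappa)\ge p_\Lambda(r)=\varepsilon'$. So $q_\Lambda^{-1}(\varepsilon')\ge r/\kappa$, which proves \eqref{eq:dbk}.

\emph{Step 4: monotonicity for $\Z^2$.} Now put $\kappa=10^{\Delta_{\Z^2}(\varepsilon)/20}>1$ and $K(d)=b_1(d)-a_1(\kappa d)$. The sign of $K'(d)$ is that of $\ln(\kappa h_1(\kappa d)/|b_1'(d)|)$. By \eqref{eq:bprime}, with $w=d^2/2$, this logarithm is a constant plus
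\begin{equation*}
-(\kappa^2-1)w+\ln\omega(\kappa\sqrt{2w})-\ln\int_0^1e^{-w(1-t^2)}dt .
\end{equation*}
Each term is concave in $w$, the second strictly, and the sum tends to $-\infty$ as $w\to0$ and as $w\to\infty$. Since $K(0)=K(\infty)=0$, the signs of $K'$ are $-,+,-$ in this order. So $K$ has exactly one positive zero, and it is positive afterwards. That zero is $b_1^{-1}(\varepsilon)$. Hence $\Delta_{\Z^2}(\varepsilon')<\Delta_{\Z^2}(\varepsilon)$ for all $\varepsilon'<\varepsilon$.
\end{proof}

\subsection{Asymptotic analysis}

We now give the size of the two bounds for small WER or large dimension.

\begin{theorem}\label{th:asym}
The following hold in the Gaussian model.

(a) For fixed $\rho\ge1$ and $p\to0$,
\begin{equation}\label{eq:asym}
B_\rho(p)\sim\frac{p}{\pi\rho\ln(1/p)} .
\end{equation}
The lattice $\Z\times\rho\Z$ has $q\sim B_\rho(p)$.

(b) For $k\ge2$ and $\varepsilon\le1/2$, put $\ell=\ln(k/\varepsilon)$. If $\ell$ exceeds an absolute constant, then
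\begin{equation*}
c\,\frac{\ln\ell}{\ell}\le\bar\Delta_{\Z^k}(\varepsilon)\le C\,\frac{\ln\ell}{\ell}.
\end{equation*}
\end{theorem}

\begin{proof}
(a) As $d\to\infty$, the right side of \eqref{eq:slope} is asymptotic to $2/(\pi\rho d^2)$, and $\ln(1/a_\rho(d))\sim d^2/2$. So $B_\rho'(p)\sim1/(\pi\rho\ln(1/p))$, and integration gives \eqref{eq:asym}. For $\Z\times\rho\Z$, the case $\rho=1$ is in Theorem~\ref{th:wer}. For $\rho>1$, the two nearer sides contribute $(2\beta/\pi)a_\rho(r)$ to $p$ and $(2\beta/\pi)b_\rho(r)$ to $q$. The other two contribute $O(Q(\rho r))$ to each, which is negligible.

(b) Note that $-\ln(1-p_k(d))\sim2kQ(d)$ as $d\to\infty$, uniformly in $k$.

For the upper bound, let $\varepsilon'\le\varepsilon$, $\ell'=\ln(k/\varepsilon')$ and $D=p_k^{-1}(\varepsilon')$. Then $D^2\sim2\ell'$. Put $d^2=D^2-4\ln\ell'$. We have $Q(d)\ge\ell'^2Q(D)$, so $-\ln(1-p_k(d))\ge c\,\varepsilon'\ell'^2$. By (a) and continuity, $-\ln(1-B_1^{-1}(\varepsilon'))\le C\varepsilon'\ell'$. So for large $\ell$ we have $p_k(d)\ge B_1^{-1}(\varepsilon')$, and Theorem~\ref{th:wer} gives $q_k(d)\ge\varepsilon'$. Hence $\Delta_{\Z^k}(\varepsilon')\le10\log_{10}(D^2/d^2)\le C(\ln\ell)/\ell$.

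For the lower bound, take $d^2=4\ell$ and $\varepsilon'=q_k(d)$. Then $\varepsilon'\le2kQ(d)\le ke^{-2\ell}\le\varepsilon$. By \eqref{eq:entry},
\begin{equation*}
\varepsilon'\le2kQ(d)\,\E\Big[1-\omega\big(d/\sqrt{1+T^2}\big)^{k-1}\,\Big|\,U>d\Big].
\end{equation*}
Since $\E[U-d\mid U>d]\le1/d$, the event $|T|>1/2$ has conditional probability at most $2/d$. Outside this event the integrand is at most $ke^{-0.4d^2}\le e^{-0.15d^2}$. So $\varepsilon'\le6kQ(d)/d$ for large $\ell$. For $D^2=d^2+\ln d$ we have $p_k(D)\sim2kQ(d)/\sqrt d$, which is larger than $\varepsilon'$. Hence $\Delta_{\Z^k}(\varepsilon')\ge10\log_{10}(D^2/d^2)\ge c(\ln\ell)/\ell$.
\end{proof}

By part (a), the dependence on $\lambda_2/\lambda_1$ in Theorem~\ref{th:wer} cannot be removed. Also, along any sequence of lattices with bounded $\lambda_2/\lambda_1$ and $p\to0$, we have $\ln q/\ln p\to1$. By part (b), for fixed $\varepsilon\le1/2$ the largest $\bar\Delta_\Lambda(\varepsilon)$ among $n$-dimensional eutactic lattices has order $\ln\ln n/\ln n$ dB.

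\subsection{Lower bound for hypercube shaping}\label{sec:cube}

The codes simulated in \cite{XK1} use hypercube shaping. The formula for $q$ in Lemma~\ref{lem:facet} does not apply to it, but the order of the bound is the same for $P\to\infty$. We first need to know how often $\bg$ is nearly parallel to a facet.

\begin{lemma}\label{lem:cube}
Let $\bg$ be uniform on $[-1,1]^n$, let $\bn$ be a unit vector, and put $G=\ip{\bg}{\bn}$. Let $N$ be a non-zero seminorm with $N(\bn)=0$, and put $m=\E N(\bg)$. Then for all $t>0$,
\begin{equation*}
\Prob\big(|G|<tN(\bg)\big)\ge c\min\{1,tm\}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $0<\eta\le c_0$, where $c_0$ is a small absolute constant, and put $J=\eta^{-1}\E[N(\bg)1_{|G|<\eta}]$. Let $b$ be the Lipschitz constant of $N$. There is a unit vector $\bt\perp\bn$ with $N(\bg)\ge b|\ip{\bg}{\bt}|$ for all $\bg$. The density of $(G,\ip{\bg}{\bt})$ is bounded below near $\mathbf 0$, by Subsection~\ref{sec:lc}. So $J\ge cb$.

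For Lipschitz $h$, integration by parts gives the Stein identity
\begin{equation*}
\E[Gh(\bg)]=\tfrac12\,\E\sum_j\nu_j(1-g_j^2)\,\partial_jh(\bg).
\end{equation*}
Take $h=\chi(G)N(\bg)$, where $\chi(G)$ is $G/\eta$ clipped to $[-1,1]$. The right side is at most $(J+b)/2\le CJ$. The left side is at least $\frac12c_0m\,\Prob(|G|\ge c_0,\,N\ge m/2)$. By \eqref{eq:pz} and the upper bound on the density of $G$, this is at least $cm$ once $c_0$ is fixed small enough. So $J\ge cm$.

The event $|G|<\eta$ has probability between $c\eta$ and $C\eta$. Given this event, $\bg$ is log-concave and $N(\bg)$ has mean at least $cm$. By \eqref{eq:pz}, $\Prob(|G|<\eta,\,N\ge c_1m)\ge c\eta$ for an absolute constant $c_1>0$. Take $\eta=\min\{c_0,c_1tm\}$.
\end{proof}

\begin{theorem}\label{th:cube}
There is an absolute constant $c>0$ such that, in the hypercube model, every lattice with $n\ge2$, $\lambda_2/\lambda_1\le\rho$ and $p\le1/2$ satisfies
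\begin{equation*}
q\ge\frac{c\,p}{\rho\ln(1/p)} .
\end{equation*}
\end{theorem}

\begin{proof}
Put $L=\ln(1/p)$. Since $2Q(r)\le p$, we have $d_i\ge r>1/2$. The outward prism over facet $i$ has Gaussian measure $W_i=Q(d_i)\gamma(d_iF_i)$. As in \cite{Naz}, we use that these prisms are disjoint and outside $\V$, so $\sum_iW_i\le p$.

On $\bn_i^\perp$, let $H_i(\bs)=\gamma(d_iF_i+\bs)/\gamma(d_iF_i)$. This function is even and log-concave, so it is at most 1. Consider the norm with unit ball $\{H_i\ge1/2\}$. Let $N_i(\bg)$ be this norm of $\bg'$, and put $m_i=\E N_i(\bg)$.

By \eqref{eq:entry}, $p-q=\sum_iW_i\,\E[H_i(T_i\bg')\mid U_i>d_i]$. Given $U_i>d_i$, the event $U_i-d_i\ge1/d_i$ has probability at least $c$. If also $|G_i|<N_i(\bg)/d_i$, then $H_i(T_i\bg')<1/2$. So Lemma~\ref{lem:cube} gives
\begin{equation}\label{eq:cube}
q\ge p-\sum_iW_i+c\sum_iW_i\min\{1,m_i/d_i\}.
\end{equation}
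It suffices to show that $m_i/d_i\ge c/(\rho L)$, except on a set of facets whose weights $W_i$ add up to at most $p/2$.

First let $d_i^2\le12L$. By \eqref{eq:slab}, $d_iF_i$ lies in a slab $|\ip{\bxi}{\bt}|\le\rho r$ with $\bt\in\bn_i^\perp$ a unit vector. Put $x=\ip{\bs}{\bt}$. Comparing Gaussian densities gives
\begin{equation*}
H_i(\bs)\le e^{\rho r|x|-x^2/2}H_i(\bs-x\bt),
\end{equation*}
which is less than $1/2$ for $|x|\ge2\rho r+2$. Thus $N_i(\bg)\ge|\ip{\bg}{\bt}|/(6\rho d_i)$, and $m_i/d_i\ge c/(\rho d_i^2)\ge c/(\rho L)$.

Now let $d_i^2>12L$, and put $s_i=12L/d_i<d_i$. Choose an absolute constant $c_2>0$ with $\Prob(|G_i|\ge c_2)\ge3/4$. If $m_i>c_2/(4s_i)$, then $m_i/d_i\ge c/L$ as required. Otherwise call the facet exceptional. In that case, Markov's inequality gives $s_iN_i(\bg)\le|G_i|$ with probability at least $1/2$. If also $d_i-s_i\le U_i\le d_i$, then $H_i(T_i\bg')\ge1/2$. So the line meets an exceptional facet with probability at least
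\begin{equation*}
\frac{W_i}{4}\Big(\frac{Q(d_i-s_i)}{Q(d_i)}-1\Big)\ge\frac{W_i}{4}(p^{-6}-1)\ge\frac{4W_i}{p},
\end{equation*}
where we used $Q(d_i-s_i)\ge e^{d_is_i/2}Q(d_i)$. Almost surely the line meets at most two facets. Hence the exceptional facets have total weight at most $p/2$, and \eqref{eq:cube} completes the proof.
\end{proof}

The logarithmic bounds can fail if neither a dither nor the limit $P\to\infty$ is used. Fix a finite codebook in $\Z^2$ with $P>0$, and let $\sigma\to0$. Then $\ln(1/p)\sim1/(8\sigma^2)$. For a codeword $\bx$, no side of $\bx+\V$ lies on a line through $\mathbf 0$. So every point of the closed disc of radius $1/2$ about $\bx$ has a multiple in the interior of $\bx+\V$. This is an open condition, so it also holds on a larger disc. Therefore $q\le p^{1+\delta}$ for some $\delta>0$ and all small $\sigma$.

\section{Numerical Evaluation}

This section evaluates the bounds for $\lambda_1=\lambda_2$ in the Gaussian model. Table~\ref{tab} lists approximate solutions of $a_1(r)=\varepsilon$ and $b_1(r)=\varepsilon$, using $a_1=1-\omega^2$ and numerical integration of \eqref{eq:b}. The fourth column is the gain of $\Z^2$, which by Theorem~\ref{th:db} is the largest possible. The last column is the ratio $p/q$ of $\Z^2$ at $q=\varepsilon$, which by Theorem~\ref{th:wer} is also the largest possible. No proof depends on these values.

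\begin{table}[h]
\centering
\caption{Largest gain of the genie over all lattices with $\lambda_1=\lambda_2$, Gaussian model}
\label{tab}
\begin{tabular}{ccccc}
\hline
WER $\varepsilon$ & $r$, one-shot & $r$, genie & gain (dB) & $p/q$\\
\hline
$10^{-3}$ & 3.481 & 2.746 & 2.06 & 12\\
$10^{-4}$ & 4.056 & 3.322 & 1.73 & 18\\
$10^{-5}$ & 4.565 & 3.846 & 1.49 & 24\\
\hline
\end{tabular}
\end{table}

At WER of $10^{-4}$, the largest gain is more than three times the gains reported in \cite{XK1} for E8 and BW16. Those were simulated with finite-rate hypercube codes, so this comparison is only indicative.

\section{Conclusion}

For dithered Gaussian shaping, and for spherical shaping with $P\to\infty$, the benefit of retrying all scaling factors was bounded sharply. The lattice $\Z^2$ is extremal at every error rate among all lattices with $\lambda_1=\lambda_2$. The lattice $\Z^n$ is extremal among $n$-dimensional eutactic lattices for the best gain at or below a given WER. For $\lambda_2/\lambda_1\le\rho$, the largest factor by which the genie reduces a small WER $p$ is asymptotic to $\pi\rho\ln(1/p)$. For hypercube shaping with $P\to\infty$, an upper bound of the same order holds, but its best constant was not found. It also remains open whether \eqref{eq:dbk} holds for every lattice with $k$ linearly independent shortest vectors when $k\ge3$.

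\end{document}
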